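\documentclass[12pt, draftclsnofoot, onecolumn, romanappendices]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{objective*}{Objective}

\newcommand{\uM}{\mathbf{M}}
\newcommand{\uG}{\mathbf{G}}
\newcommand{\uH}{\mathbf{H}}
\newcommand{\uX}{\mathbf{X}}
\newcommand{\uA}{\mathbf{A}}
\newcommand{\uW}{\mathbf{W}}
\newcommand{\ux}{\mathbf{x}}
\newcommand{\uy}{\mathbf{y}}
\newcommand{\uv}{\mathbf{v}}
\newcommand{\us}{{\bm\sigma}}
\newcommand{\ut}{{\bm\tau}}
\newcommand{\uxi}{{\bm\xi}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sv}{sv}
\DeclareMathOperator{\diag}{diag}

\title{Exact CDF Comparison for the Largest Eigenvalue of Uncorrelated Complex Noncentral Wishart Matrices, and the Ranking of Line-of-Sight Channels for MIMO MRC}
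\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under uncorrelated Rician fading, the outage probability of multiple-input multiple-output (MIMO) maximal-ratio combining (MRC) depends on the line-of-sight (LOS) matrix through the cumulative distribution function (CDF) of the largest eigenvalue of a complex noncentral Wishart matrix. We determine exactly when one LOS matrix is better than another of the same size. Singular values $\tau_i$ give no larger outage probability than singular values $\sigma_i$, at every signal-to-noise ratio and every Rician factor, if and only if $\sum_i(\sigma_i-r)_+^2\le\sum_i(\tau_i-r)_+^2$ for all $r\ge0$. These sums are the outage exponents for large Rician factor. Thus, ordered exponents force ordered probabilities at every finite Rician factor, strictly so for distinct spectra. For pairs that are not ordered, we find the exact worst-case gap between the quantiles of the largest singular value. The proof shows that Gaussian matrix noise preserves a third-order analogue of majorization. The results also hold for real matrices that are not square. As applications, we find the best and worst LOS matrices with given Frobenius and nuclear norms, and we show that, with at least three antennas on each side, a larger LOS condition number can make MRC uniformly worse.
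\end{abstract}

\section{Introduction}

\subsection{Background and Question}

In a multiple-input multiple-output (MIMO) link, maximal-ratio combining (MRC) uses only the strongest singular mode of the channel matrix. Under Rician fading, its outage probability is therefore a value of the cumulative distribution function (CDF) of the largest eigenvalue of a complex noncentral Wishart matrix~\cite{KA}. For uncorrelated fading and given antenna numbers, this probability depends on the signal-to-noise ratio (SNR), the Rician factor $K$, and the singular values of the line-of-sight (LOS) matrix.

The singular values reflect the array geometry, over which the designer has some control. It is then natural to ask which of two LOS matrices is better, and whether the answer can change with the SNR or with $K$.

\subsection{Previous Work and Its Limitations}

Kang and Alouini~\cite{KA} wrote the CDF as a determinant. Further expressions and high-SNR expansions appear in~\cite{JMGC}, and differential equations in~\cite{VT}. Danufane, Ohara, Takayama, and Siriteanu~\cite{DOTS} evaluated the determinant for very large noncentrality by the holonomic gradient method. In their last experiment~\cite[Sec.~VI-C]{DOTS}, they compared two LOS spectra of equal power and found that the one with the larger condition number performed better. Their explanation was that the largest LOS eigenvalue governs MRC when $K$ is large. That experiment is our starting point. Numerical evaluation, however accurate, decides such a comparison only for the parameter values that are tried.

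Sufficient conditions for a uniform comparison are classical in multivariate statistics. The power of the largest-root test increases with each singular value of the mean~\cite{RM,DAM}, and Eaton and Perlman~\cite{EP} proved it Schur-convex in the singular values. (These results allow an estimated covariance; ours is the limiting case of known covariance.) Componentwise monotonicity is also known for the mutual information~\cite{HKL} and, recently, for the whole vector of Wishart eigenvalues~\cite{Mono}. Each of these conditions strictly increases the Frobenius norm of the mean, unless the spectra coincide. Hence, none of them compares two different channels with the same $K$.

For Gaussian \emph{vectors}, means of equal length were compared through majorization of the squared coordinates by Hall, Kanter, and Perlman~\cite{HKP} and by Pinelis~\cite{Pin}. We shall see that the matrix version of this condition is sufficient but not necessary. To our knowledge, no necessary and sufficient condition has been available.

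\subsection{Alternative Approach by Differential Inequalities}

We do not evaluate the CDF. Instead, we show that certain inequalities between its first derivatives propagate along the heat equation that it satisfies. They state that the derivatives of the complementary CDF with respect to the LOS singular values, plotted against those values, lie on a convex curve through the origin. A scalar ancestor of this property is the Griffiths--Hurst--Sherman inequality, as studied by Ellis and Newman~\cite{EN}.

The order behind these inequalities is a one-sided version of third-order majorization. For vectors with equal sums and equal sums of squares, Brady~\cite[Thm.~6.2, Cor.~6.3]{Brady} showed that third-order majorization is generated by changing three entries at a time; we adapt his argument. Our treatment of the heat equation extends the rotation argument of~\cite{Pin} from two coordinates to three. The main new step is to show that the repulsion between singular values also respects the order.

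\subsection{Contribution: An Exact Ranking of LOS Matrices}

Items 1--3 below hold for complex matrices of any size and for real matrices that are not square. The noise entries are always independent and identically distributed Gaussian.
\begin{enumerate}
\item We give a necessary and sufficient condition on two means for their largest-eigenvalue CDFs to be ordered at all thresholds and all noise levels. For distinct spectra, the ordering is strict (Theorem~\ref{th:main}).
\item For any two means, we determine the worst-case gap between the quantiles of the largest singular value, over all probability levels and noise levels (Theorem~\ref{th:main} and Remark~\ref{rem:quantile}).
\item We prove that the condition passes from the means to the noisy matrices, almost surely under a suitable coupling (Theorem~\ref{th:coupling}).
\item For MRC, we deduce that the ranking observed in~\cite{DOTS} holds at every SNR and $K$, but that the condition number is not a valid criterion in general. We also find the best and worst LOS spectra with given Frobenius and nuclear norms.
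\end{enumerate}
For real square matrices, the coupling can fail (Remark~\ref{rem:square}), and we leave the CDF comparison open.

\subsection{Notation}
\begin{itemize}
\item Vectors and matrices are in boldface. We write $z_+=\max(z,0)$, $\partial_i=\partial/\partial x_i$, and $\Delta=\sum_i\partial_i^2$. The Euclidean and $\ell_1$ norms are $|\ux|$ and $|\ux|_1$.
\item $\F$ is $\mathbb{C}$ or $\R$, with $\beta=2$ or $\beta=1$, respectively. Matrices are $t\times s$ with $t\ge s$, unless stated otherwise. The $\beta st$ real components of $\uG\in\F^{t\times s}$ are independent $\mathcal N(0,1)$ variables.
\item $\cC=\{\ux\in\R^s:x_1\ge\cdots\ge x_s\ge0\}$ has interior $\cC^\circ$, and $\sv(\uX)\in\cC$ lists the singular values of $\uX$.
\item $\|\cdot\|_2$, $\|\cdot\|_{\rm F}$, and $\|\cdot\|_*$ are the spectral, Frobenius, and nuclear norms.
\item A function or measure on $\R^s$ is \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates.
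\end{itemize}

\subsection{Paper Organization}
Section~\ref{sec:model} describes the model and the outage exponent. Section~\ref{sec:main} states the two theorems. Section~\ref{sec:ineq} develops the differential inequalities and constructs the coupling. Section~\ref{sec:results} gives consequences and examples. The longer proofs are in the appendices.

\section{MIMO Model, MRC Outage Probability, Outage Exponent}
\label{sec:model}

For $\uM\in\F^{t\times s}$, $r>0$, and $\eps>0$, define
\begin{equation}
F(\uM;r,\eps)=\Pr\big(\|\uM+\eps\uG\|_2\le r\big).
\end{equation}
This is the CDF, at $r^2$, of the largest eigenvalue of the noncentral Wishart matrix $(\uM+\eps\uG)^{\sf H}(\uM+\eps\uG)$. It depends on $\uM$ only through $\sv(\uM)$.

For a MIMO link, take $\F=\mathbb{C}$ and let $s$ and $t$ be the smaller and larger antenna numbers. After a transposition if needed, the uncorrelated Rician channel is
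\begin{equation}
\label{eq:channel}
\uH=\sqrt{\frac{K}{K+1}}\,\uM+\sqrt{\frac{1}{2(K+1)}}\,\uG,\qquad\|\uM\|_{\rm F}^2=st,
\end{equation}
where $\uM$ is the LOS matrix. If $\us=\sv(\uM)$, the noncentrality eigenvalues are $\lambda_i=K\sigma_i^2$. With transmit SNR $\Gamma_{\rm b}$, the MRC output SNR is $\Gamma_{\rm b}\|\uH\|_2^2$~\cite{KA}. The probability that it does not exceed a threshold $\Gamma_{\rm th}$ is
\begin{equation}
\label{eq:outage}
P_{\rm out}(\uM)=F(\uM;r,\eps),\qquad r^2=\frac{(K+1)\Gamma_{\rm th}}{K\,\Gamma_{\rm b}},\qquad\eps^2=\frac1{2K}.
\end{equation}
As $K$ and $\Gamma_{\rm b}$ range over all positive values, so do $r$ and $\eps$.

\begin{objective*}
Find all pairs $\uM,\uM'$ such that $F(\uM;r,\eps)\ge F(\uM';r,\eps)$ for all $r,\eps>0$. For other pairs, measure by how much this inequality can fail.
\end{objective*}

\begin{definition}
The \emph{excess profile} of $\ux\in\R^s$ is
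\begin{equation}
E_\ux(c)=\sum_{i=1}^s(|x_i|-c)_+^2,\qquad c\ge0.
\end{equation}
We write $\ux\preceq\uy$ if $E_\ux(c)\le E_\uy(c)$ for all $c\ge0$. A function $u$ on $\R^s$ is \emph{increasing} if $\ux\preceq\uy$ implies $u(\ux)\le u(\uy)$.
\end{definition}

Away from the points $|x_i|$, the number $E_\ux''(c)/2$ counts the indices with $|x_i|>c$. So, the profile determines $\ux\in\cC$, and $\preceq$ is a closed partial order on $\cC$. We shall use the identities
\begin{equation}
\label{eq:p}
|\ux|^2=E_\ux(0),\qquad p(\ux):=\sum_ix_i^4=12\int_0^\infty c\,E_\ux(c)\,\mathrm{d}c.
\end{equation}

\begin{lemma}
\label{lem:exponent}
If $\us=\sv(\uM)$ and $r>0$, then $\lim_{\eps\to0}2\eps^2\log F(\uM;r,\eps)=-E_\us(r)$.
\end{lemma}
\begin{IEEEproof}
The ball $\{\|\uX\|_2\le r\}$ is closed and convex, with nonempty interior. By the Laplace method, the limit is minus the minimum of $\|\uX-\uM\|_{\rm F}^2$ over this ball. Mirsky's inequality $\|\uX-\uM\|_{\rm F}\ge|\sv(\uX)-\us|$~\cite{Mirsky} bounds the minimum below by $E_\us(r)$. Clipping the singular values of $\uM$ at $r$ attains the bound.
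\end{IEEEproof}

Thus, $P_{\rm out}(\uM)=\exp\{-KE_\us(r)+o(K)\}$ for fixed $r$ and large $K$.

\section{CDF Comparison for the Largest Eigenvalue}
\label{sec:main}

Lemma~\ref{lem:exponent} gives a necessary condition for ordered CDFs. It involves only the limit $\eps\to0$, discards all subexponential factors, and does not depend on $t$. Nevertheless, it is also sufficient. We assume that
\begin{equation}
\label{eq:A}
\F=\mathbb{C},\qquad\text{or}\qquad\F=\R\ \text{ and }\ t>s.
\end{equation}

\begin{theorem}
\label{th:main}
Assume~\eqref{eq:A}. Let $\uM,\uM'\in\F^{t\times s}$ have singular values $\us,\ut$, and let $\delta\ge0$. The following are equivalent:
\begin{enumerate}
\item[(i)] $F(\uM;r+\delta,\eps)\ge F(\uM';r,\eps)$ for all $r>0$ and $\eps>0$;
\item[(ii)] $E_\us(r+\delta)\le E_\ut(r)$ for all $r\ge0$.
\end{enumerate}
In particular, $F(\uM;r,\eps)\ge F(\uM';r,\eps)$ for all $r,\eps>0$ if and only if $\us\preceq\ut$. If $\us\preceq\ut$ and $\us\ne\ut$, this inequality is strict for all $r,\eps>0$.
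\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}; it relies on the next theorem.
\end{IEEEproof}

\begin{theorem}
\label{th:coupling}
Assume~\eqref{eq:A}, and let $\sv(\uM)\preceq\sv(\uM')$. For each $\eps>0$, there are random vectors $\uxi,\uxi'$ on one probability space, distributed as $\sv(\uM+\eps\uG)$ and $\sv(\uM'+\eps\uG)$, such that $\uxi\preceq\uxi'$ almost surely.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:split}.
\end{IEEEproof}

Geometrically, suppose that $\uM'$ is at least as far as $\uM$, in Frobenius distance, from every spectral-norm ball centered at zero. Then the noise can be coupled so that this remains true for all these balls at once.

\begin{remark}
\label{rem:quantile}
Let $q_\uM(\alpha,\eps)$ be the $\alpha$-quantile of $\|\uM+\eps\uG\|_2$. Since $F$ is continuous and strictly increasing in $r$, Theorem~\ref{th:main} yields, under~\eqref{eq:A} and for any two means,
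\begin{equation}
\label{eq:gap}
\sup_{0<\alpha<1,\ \eps>0}\big[q_\uM(\alpha,\eps)-q_{\uM'}(\alpha,\eps)\big]_+
=\min\{\delta\ge0:E_\us(r+\delta)\le E_\ut(r)\ \ \forall r\ge0\}.
\end{equation}
For given $\delta$, condition (ii) concerns the sign of a piecewise quadratic function with at most $2s$ knots. From the sorted singular values, it can be checked in $\mathcal O(s)$ arithmetic operations.
\end{remark}

\begin{remark}
\label{rem:classical}
The function $(\sqrt\lambda-c)_+^2$ is convex and nondecreasing in $\lambda$. Hence, $\us\preceq\ut$ whenever $(\sigma_i^2)$ is weakly majorized by $(\tau_i^2)$, i.e., $\sum_{i\le k}\sigma_i^2\le\sum_{i\le k}\tau_i^2$ for all $k$. This covers the conditions of~\cite{RM,DAM,EP}. Section~\ref{sec:condition} shows that $\preceq$ ranks strictly more pairs when $s\ge3$.
\end{remark}

\section{Differential Inequalities Preserved by Gaussian Noise}
\label{sec:ineq}

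\subsection{Elementary Moves That Generate the Order}

For $i<j<k$, consider the following vector fields and open subsets of $\R^s$:
\begin{align*}
R_i&=\partial_i,&\Omega_i&=\{x_i>0\},\\
R_{ij}&=x_j\partial_i-x_i\partial_j,&\Omega_{ij}&=\{x_i>x_j>0\},\\
R_{ijk}&=(x_j-x_k)\partial_i+(x_k-x_i)\partial_j+(x_i-x_j)\partial_k,&\Omega_{ijk}&=\{x_i>x_j>x_k>0\}.
\end{align*}
We denote them by $R_J$ and $\Omega_J$, where $J$ has one, two, or three indices. The first field generates translations, and the second rotates two coordinates. The third rotates three coordinates about the axis $(1,1,1)$, so it conserves their sum and their sum of squares.

Let $R_J\cdot\uv$ denote the result of replacing each $\partial_i$ in $R_J$ by $v_i$. If $\ux\in\Omega_J$ and $v_i=\psi(x_i)$ for $i\in J$, then
\begin{equation}
\label{eq:convex}
R_J\cdot\uv\ge0\quad\text{whenever $\psi$ is convex and nonnegative, with $\psi(0)=0$.}
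\end{equation}
For two indices, this says that $\psi(z)/z$ is nondecreasing. For three indices, it is the definition of convexity, and only convexity on $[x_k,x_i]$ is needed. Taking $\psi(z)=2(z-c)_+$ shows that the flow of $R_J$ moves points upward in $\preceq$ while they stay in $\Omega_J$. Taking the strictly convex $\psi(z)=4z^3$ shows that $R_Jp>0$ on $\Omega_J$.

\begin{definition}
A \emph{move} from $\ux\in\cC$ is the integral curve $\ux(\eta)$, $\ux(0)=\ux$, of one of the following: any $R_i$; a field $R_{ij}$ with $x_j>0$; or a field $R_{ijk}$ with $x_j>x_k$.
\end{definition}

In each case, $\ux(\eta)\in\Omega_J$ for all small $\eta>0$. For example, in the third case $x_i$ rises and $x_j$ falls at positive speed, so that $x_k$ rises as well.

\begin{lemma}
\label{lem:move}
If $\ux,\uy\in\cC$, $\ux\preceq\uy$, and $\ux\ne\uy$, then some move from $\ux$ satisfies $\ux(\eta)\preceq\uy$ for all small $\eta>0$.
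\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:move}; it adapts the counting argument of~\cite[Thm.~6.2]{Brady}.
\end{IEEEproof}

\begin{definition}
The class $\cU$ consists of the symmetric Lipschitz functions $u$ on $\R^s$ such that, for every $J$, $R_Ju\ge0$ almost everywhere on $\Omega_J$.
\end{definition}

\begin{lemma}
\label{lem:criterion}
Every increasing Lipschitz function belongs to $\cU$. Every continuously differentiable member of $\cU$ is increasing.
\end{lemma}
\begin{IEEEproof}
An increasing function is symmetric, and it does not decrease along the flow of $R_J$ in $\Omega_J$. If it is Lipschitz, it is differentiable almost everywhere. This gives the first claim.

For the second, let $\us\preceq\ut$ in $\cC$. By~\eqref{eq:p}, the set $\{\ux\in\cC:\ux\preceq\ut,\ u(\ux)\ge u(\us)\}$ is compact, and it contains $\us$. Let $\ux$ maximize $p$ on this set. If $\ux\neq\ut$, take the move of Lemma~\ref{lem:move}. Along it, $u$ does not decrease and $p$ strictly increases. Sorting the entries of $\ux(\eta)$ then contradicts maximality. Hence, $\ux=\ut$ and $u(\ut)\ge u(\us)$.
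\end{IEEEproof}

\subsection{Preservation by the Heat Equation on $\R^s$}

Let $\mathbf{b}_h$ be Brownian motion in $\R^s$ with generator $\Delta$, started at $\ux$, and put $P_hu(\ux)=\Ex\,u(\mathbf{b}_h)$.

\begin{lemma}
\label{lem:heat}
If $u\in\cU$ and $h>0$, then $P_hu$ is a smooth member of $\cU$.
\end{lemma}
\begin{IEEEproof}
The function $P_hu$ is smooth, symmetric, and Lipschitz. Since $R_J$ generates isometries, it commutes with $P_h$:
\[
w_J(h,\ux):=R_JP_hu(\ux)=\Ex\,(R_Ju)(\mathbf{b}_h).
\]
Differentiation under the expectation is allowed because $u$ is Lipschitz. Let $\ux\in\Omega_J$, and let $\zeta$ be the exit time from $\Omega_J$. As $\Pr(\zeta=h)=0$, the strong Markov property gives
\[
w_J(h,\ux)=\Ex\{(R_Ju)(\mathbf{b}_h);\,\zeta>h\}+\Ex\{w_J(h-\zeta,\mathbf{b}_\zeta);\,\zeta<h\}.
\]
The first term is nonnegative. It suffices, then, to show $w_J\ge0$ on the boundary of $\Omega_J$ at all positive times.

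By symmetry, $\partial_iP_hu=0$ where $x_i=0$, and $\partial_iP_hu=\partial_jP_hu$ where $x_i=x_j$. So, $w_i$ and $w_{ij}$ vanish on the boundaries of $\Omega_i$ and $\Omega_{ij}$, which settles these two cases. Similarly, $w_{ijk}$ vanishes on the faces $x_i=x_j$ and $x_j=x_k$. On the remaining face $x_k=0$, we have $w_{ijk}=w_{ij}$, which has just been proved nonnegative.
\end{IEEEproof}

\subsection{Preservation by the Repulsion of Singular Values}

Up to a constant, the Jacobian of the singular value decomposition is
\[
\omega(\ux)=\prod_ix_i^a\prod_{i<m}(x_i^2-x_m^2)^\beta,\qquad a=\beta(t-s+1)-1.
\]
Note that~\eqref{eq:A} is equivalent to $a\ge\beta/2$. By the radial-part formula~\cite[Ch.~II, \S3]{Helgason}, the Laplacian of $\F^{t\times s}\cong\R^{\beta st}$ acts on functions of $\ux=\sv(\uX)\in\cC^\circ$ as $\Delta+D$, where
\begin{equation}
\label{eq:D}
D=\nabla\log\omega\cdot\nabla=\sum_i\bigg(\frac a{x_i}+2\beta\sum_{m\ne i}\frac{x_i}{x_i^2-x_m^2}\bigg)\partial_i.
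\end{equation}

Assume~\eqref{eq:A}, and let $\Phi_h$ be the flow of $D$ on $\cC^\circ$. Along this flow, $\omega$ does not decrease and $|\ux|^2$ grows at a constant rate. Since $\omega$ vanishes on the boundary of $\cC$, the flow is defined for all $h\ge0$. Since $\log\omega$ is concave on $\cC^\circ$, the map $\Phi_h$ is $1$-Lipschitz, and it extends to $\cC$. For symmetric $u$, let $Q_hu$ be the symmetric function equal to $u\circ\Phi_h$ on $\cC$.

\begin{lemma}
\label{lem:flow}
Assume~\eqref{eq:A}. If $u\in\cU$ is smooth and $h>0$, then $Q_hu\in\cU$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:flow}; it uses a linear differential system with nonnegative off-diagonal coefficients.
\end{IEEEproof}

\subsection{Construction of the Coupling}
\label{sec:split}

\begin{IEEEproof}[Proof of Theorem~\ref{th:coupling}]
Let $\us=\sv(\uM)$ and $\ut=\sv(\uM')$. For an integer $N\ge1$, put $h=\eps^2/(2N)$ and $A_N=(P_hQ_h)^NP_h$. This is a Markov operator built from Gaussian steps and Lipschitz maps. So, for symmetric $u$, we have $A_Nu(\us)=\int u\,\mathrm{d}\mu_N$, where $\mu_N$ is a symmetric probability measure on $\R^s$ with finite moments. Let $\mu$ be the symmetrized law of $\sv(\uM+\eps\uG)$.

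We first show that $\mu_N\to\mu$ weakly. Both $\Delta$ and $D$ map symmetric polynomials to symmetric polynomials of lower degree. For $D$, this holds because $\partial_if$ is divisible by $x_i$, and $x_i\partial_if-x_m\partial_mf$ by $x_i^2-x_m^2$. On the finite-dimensional space of symmetric polynomials of bounded degree, we thus have $P_h=e^{h\Delta}$ and $Q_h=e^{hD}$. For any symmetric polynomial $f$, the Lie product formula for matrices gives
\[
\lim_{N\to\infty}A_Nf(\us)=e^{\eps^2(\Delta+D)/2}f(\us)=\Ex f\big(\sv(\uM+\eps\uG)\big).
\]
The last equality holds because $f(\sv(\uX))$ is a polynomial in the real components of $\uX$. By symmetry, all moments of $\mu_N$ converge to those of $\mu$. The law $\mu$ has Gaussian tails, so its moments determine it, and weak convergence follows. The same applies with $\ut$ and $\uM'$.

Now let $u$ be bounded, Lipschitz, and increasing. By Lemmas~\ref{lem:criterion}--\ref{lem:flow}, $A_Nu$ is a smooth member of $\cU$, and so $A_Nu(\us)\le A_Nu(\ut)$. In the limit,
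\begin{equation}
\label{eq:Eu}
\Ex\,u\big(\sv(\uM+\eps\uG)\big)\le\Ex\,u\big(\sv(\uM'+\eps\uG)\big).
\end{equation}

Finally, we use Strassen's theorem in the form of~\cite[Thm.~1]{KKO}: two laws on a Polish space with a closed partial order admit an ordered coupling if the second gives at least as much mass as the first to every closed upper set. For a nonempty closed upper set $B\subset\cC$, put
\[
d(\ux)=\inf_{\uy\in B}\ \sup_{c\ge0}\Big(\sqrt{E_\uy(c)}-\sqrt{E_\ux(c)}\Big)_+.
\]
Since $\sqrt{E_\ux(c)}$ is the distance from $\ux$ to $[-c,c]^s$, the function $d$ is $1$-Lipschitz. Also, $-d$ is increasing, and $d=0$ on $B$. Conversely, let $\ux\in\cC$ and $d(\ux)=0$. A minimizing sequence is bounded (take $c=0$), and any limit point $\uy\in B$ satisfies $\uy\preceq\ux$; hence, $\ux\in B$. Applying~\eqref{eq:Eu} to $u=(1-Ld)_+$ and letting $L\to\infty$ gives the required inequality for $B$.
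\end{IEEEproof}

\section{Consequences and Examples}
\label{sec:results}

\subsection{Ranking of LOS Matrices for MRC}

\begin{corollary}
\label{cor:mrc}
In model~\eqref{eq:channel}, let $\uM,\uM'$ have singular values $\us\ne\ut$. Exactly one of the following occurs:
\begin{enumerate}
\item $\us\preceq\ut$, and $P_{\rm out}(\uM')<P_{\rm out}(\uM)$ at every SNR and every $K>0$;
\item $\ut\preceq\us$, and the reverse strict inequality holds at every SNR and every $K>0$;
\item $E_\ut-E_\us$ takes both signs, and the two curves of outage probability versus SNR cross for every sufficiently large $K$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
For the first two cases, combine~\eqref{eq:outage} with Theorem~\ref{th:main}. For the third, apply Lemma~\ref{lem:exponent} at two values $r>0$ where the signs differ.
\end{IEEEproof}

In the first two cases, the MRC output SNRs are stochastically ordered, so average error probabilities and average MRC rates are ordered too. Below, we omit the common factor that normalizes $\|\uM\|_{\rm F}^2$ to $st$, because it does not affect $\preceq$.

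\subsection{Condition Number and Largest LOS Eigenvalue as Criteria}
\label{sec:condition}

\subsubsection{The Published Example}
The noncentrality spectra compared in~\cite[Sec.~VI-C]{DOTS} are
\[
\{9750,9850,9950,10050,10150\}\quad\text{and}\quad\{1000,9850,9950,10050,18900\}.
\]
The second majorizes the first. By Remark~\ref{rem:classical} and Corollary~\ref{cor:mrc}, the second LOS matrix is strictly better at every SNR and every $K>0$. For $s=2$, any two spectra of equal power are comparable in this way, so a larger condition number is then always better.

\subsubsection{A Larger Condition Number Can Be Uniformly Worse}
Take
\begin{equation}
\label{eq:example}
\us=(6,5,1),\qquad\ut=(7,3,2).
\end{equation}
Both vectors have sum $12$ and sum of squares $62$. Table~\ref{tab:example} shows that $\us\preceq\ut$, so $\ut$ is strictly better at every SNR and every $K>0$. Yet its condition number $\lambda_{\max}/\lambda_{\min}$ is $12.25$, against $36$ for $\us$. Moreover, neither of $(36,25,1)$ and $(49,9,4)$ majorizes the other. Appending entries equal to $4$ to both vectors gives such an example for every $s\ge3$.

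\begin{table}[ht]
\centering
\caption{Difference of the excess profiles for the spectra in~\eqref{eq:example}}
\label{tab:example}
\begin{tabular}{c|c|c|c|c|c|c}
Range of $c$&$[0,1]$&$[1,2]$&$[2,3]$&$[3,5]$&$[5,6]$&$[6,\infty)$\\\hline
$E_\ut(c)-E_\us(c)$&$0$&$(c-1)^2$&$2c-3$&$(c-2)(6-c)$&$13-2c$&$(7-c)_+^2$
\end{tabular}
\end{table}

\subsubsection{A Larger Dominant Eigenvalue Does Not Suffice}
The spectra $\us=(7,7,0)$ and $\ut=(8,5,3)$ have equal power. Here $E_\us(1)=72>69=E_\ut(1)$, whereas $E_\us(7)=0<1=E_\ut(7)$. For large $K$, the outage curves therefore cross, although $\ut$ has the stronger dominant mode.

\subsection{Best and Worst LOS Matrices with Two Prescribed Norms}

Majorization, whether of the singular values or of their squares, cannot compare distinct spectra with the same Frobenius and nuclear norms. For $\preceq$, each such family has a greatest and a least element. Their shapes are familiar from the equal-variable principle~\cite{Cirtoaje}, \cite[Sec.~5]{Brady}.

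\begin{corollary}
In model~\eqref{eq:channel}, let $s\ge2$ and fix $\varrho=\|\uM\|_*^2/\|\uM\|_{\rm F}^2\in[1,s]$. At every SNR and every $K>0$:
\begin{enumerate}
\item $P_{\rm out}$ is minimized only by the spectrum of the form $(A,B,\ldots,B)$, $A\ge B\ge0$;
\item $P_{\rm out}$ is maximized only by the spectrum of the form $(A,\ldots,A,B,0,\ldots,0)$, $A>B\ge0$, with $\lfloor\varrho\rfloor$ entries equal to $A$ (and no entry $B$ if $\varrho=s$).
\end{enumerate}
In each case, the two norms determine the spectrum.
\end{corollary}
\begin{IEEEproof}
Let $\us$ be any feasible spectrum. Among feasible $\ux\in\cC$ with $\us\preceq\ux$, choose one that maximizes $p$. No three-index move from $\ux$ exists, since it would conserve both norms and increase $p$. Hence, $x_2=\cdots=x_s$.

Next, among feasible $\ux\preceq\us$, choose one that minimizes $p$. If $x_i>x_j\ge x_k>0$ for some $i<j<k$, the flow of $-R_{ijk}$ enters $\Omega_{ijk}$, moves downward in $\preceq$, and decreases $p$. So, no such triple exists, and $\ux$ has the second form, with some number $n$ of entries $A$.

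In the first form, $\varrho$ is strictly increasing in $B/A$. In the second, $\varrho=(n+z)^2/(n+z^2)$ with $z=B/A$, which increases strictly from $n$ toward $n+1$ on $[0,1)$. Both extremal spectra are therefore independent of $\us$. Now apply Corollary~\ref{cor:mrc}.
\end{IEEEproof}

\subsection{Hermitian Matrices and Real Square Matrices}

\begin{corollary}
Let $\uA,\uA'$ be $s\times s$ Hermitian matrices over $\F=\R$ or $\mathbb{C}$, with eigenvalues $a_i,a_i'$. Let $\uW$ be a Hermitian matrix over $\F$ with density proportional to $\exp(-\|\uW\|_{\rm F}^2/2)$. Then $\lambda_{\max}(\uA+\eps\uW)$ is stochastically no larger than $\lambda_{\max}(\uA'+\eps\uW)$ for every $\eps>0$ if and only if $\sum_i(a_i-r)_+^2\le\sum_i(a_i'-r)_+^2$ for all $r\in\R$.
\end{corollary}
\begin{IEEEproof}
The squared Frobenius distance from $\uA$ to the convex set $\{\lambda_{\max}\le r\}$ is $\sum_i(a_i-r)_+^2$, so necessity follows as in Lemma~\ref{lem:exponent}. For sufficiency, form $(s+1)\times s$ matrices $\uM_L,\uM_L'$ by appending a zero row to $L\mathbf{I}+\uA$ and $L\mathbf{I}+\uA'$. For large $L$, we have $\sv(\uM_L)\preceq\sv(\uM_L')$, and Theorem~\ref{th:main} applies. Realize $\uW$ as the Hermitian part of the top $s\times s$ block of $\uG$. Then
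\[
(\uM_L+\eps\uG)^{\sf H}(\uM_L+\eps\uG)=L^2\mathbf{I}+2L(\uA+\eps\uW)+\mathcal O(1).
\]
Hence, $\|\uM_L+\eps\uG\|_2-L\to\lambda_{\max}(\uA+\eps\uW)$ as $L\to\infty$, and likewise for $\uA'$. Stochastic order passes to the limit.
\end{IEEEproof}

\begin{remark}
\label{rem:square}
Theorem~\ref{th:coupling} is false for real $3\times3$ matrices. Take the spectra~\eqref{eq:example} and the increasing function $u(\ux)=E_\ux(1/2)$, for which $u(\us)=u(\ut)$. It is smooth near both points and grows quadratically. Therefore,
\[
\Ex\,u(\sv(\uM+\eps\uG))=u(\us)+\tfrac12\eps^2(\Delta+D)u(\us)+o(\eps^2),
\]
and similarly at $\ut$. By~\eqref{eq:Dq} below with $a=0$ and $\beta=1$, near both points $(\Delta+D)u$ equals the same constant minus $2\sum_{i<m}(x_i+x_m)^{-1}$. This sum is $185/462$ at $\us$, which is less than its value $37/90$ at $\ut$. For small $\eps$, the expectations are thus in the wrong order. This example does not disprove Theorem~\ref{th:main} for real square matrices.
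\end{remark}

\section{Summary and Conclusions}

For uncorrelated Rician fading, we have characterized when one LOS matrix gives lower MRC outage probability than another at all SNRs and all Rician factors. The criterion is the pointwise comparison of the excess profiles $\sum_i(\sigma_i-r)_+^2$, and it requires no evaluation of the CDF. When the profiles cross, the horizontal shift needed to order them equals the worst-case quantile gap. The condition number is a valid criterion when the smaller array has two antennas, but not when it has more. These results follow from the preservation of the profile order by Gaussian noise, which holds for all complex matrices and for real matrices that are not square. The CDF comparison for real square matrices and for correlated fading is not settled here.

\appendices

\section{Proofs Required in Section~\ref{sec:ineq}}

\subsection{Proof of Lemma~\ref{lem:move}}
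\label{app:move}

The function $g=E_\uy-E_\ux$ on $[0,\infty)$ is nonnegative, continuously differentiable, and piecewise quadratic. It has compact support and is not identically zero. Away from the knots, $g''=2\nu$, where
\[
\nu(c)=\#\{i:y_i>c\}-\#\{i:x_i>c\}.
\]
As $c$ grows, the integer $\nu$ can jump upward only at an entry of $\ux$, and by at most the multiplicity of that entry.

Let $\alpha=\inf\{c\ge0:g(c)>0\}$, and let $\gamma$ be the first zero of $g$ after $\alpha$. Then $g>0$ on $(\alpha,\gamma)$ and $g(\gamma)=g'(\gamma)=0$. Consequently, $\nu\ge1$ immediately to the left of $\gamma$.

We shall move only entries smaller than $\gamma$. Put $e_\eta=E_{\ux(\eta)}-E_\ux$. There is then a fixed $\gamma'\in(\alpha,\gamma)$ such that $e_\eta=0$ on $[\gamma',\infty)$ for small $\eta$. Also, $e_\eta$ and $e_\eta'$ tend to zero uniformly as $\eta\to0$. We must show that $e_\eta\le g$ on $[0,\gamma']$.

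\emph{Case 1: $g(\alpha)>0$.} Here $\alpha=0$. Since $\nu\ge1$ just before $\gamma$, we have $x_s<\gamma$. Use the move $R_s$. The claim follows because $g$ has a positive minimum on $[0,\gamma']$.

In the remaining cases, $g(\alpha)=g(\gamma)=0$, so $g$ is not convex on $[\alpha,\gamma]$. Thus, $\nu\le-1$ somewhere in $(\alpha,\gamma)$, and $\nu$ must then rise by at least two before $\gamma$. Hence, there are indices $i<j$ with $\gamma>x_i\ge x_j>\alpha$.

\emph{Case 2: $g(\alpha)=0$ and $g'(\alpha)>0$.} Again $\alpha=0$. Use the move $R_{ij}$. It conserves $|\ux|^2$, so $e_\eta(0)=0$ and $e_\eta(c)\le c\sup|e_\eta'|$. The claim follows because $g(c)/c$ has a positive lower bound on $(0,\gamma']$.

\emph{Case 3: $g(\alpha)=g'(\alpha)=0$.} Now $\nu\ge1$ immediately to the right of $\alpha$. So, for some $\alpha'\in(\alpha,x_j)$,
\[
g(c)\ge(c-\alpha)_+^2,\qquad0\le c\le\alpha'.
\]
Moreover, some entry $x_k$ equals $\alpha$. Indeed, if $\alpha>0$, then $g=0$ on $[0,\alpha]$, so $\nu$ jumps upward at $\alpha$. If $\alpha=0$, then $\nu(0)\ge1$ forces $x_s=0$.

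Use the move $R_{ijk}$. It conserves $(x_i-c)^2+(x_j-c)^2+(x_k-c)^2$ for each $c$. For small $\eta$, the entries $x_i(\eta)$ and $x_j(\eta)$ exceed $\alpha'$. Therefore,
\[
e_\eta(c)=(c-\alpha)_+^2-\big(c-x_k(\eta)\big)_+^2\le g(c),\qquad0\le c\le\alpha'.
\]
On $[\alpha',\gamma']$, the function $g$ has a positive minimum. This completes the proof.

\subsection{Proof of Lemma~\ref{lem:flow}}
\label{app:flow}

The function $Q_hu$ is symmetric and Lipschitz. Almost every point of $\Omega_J$ is carried into $\cC^\circ$ by a signed permutation that keeps the signs and the relative order of the coordinates in $J$. So, it suffices to prove $R_J(u\circ\Phi_h)\ge0$ on $\cC^\circ$ for all $J$.

\subsubsection{Reduction to $s$ Inequalities}
On $\cC^\circ$, put $x_{s+1}=0$ and define
\[
T_k=R_{k,k+1,k+2}\quad(1\le k\le s-2),\qquad T_{s-1}=R_{s-1,s}\quad(s\ge2),\qquad T_s=R_s.
\]
For $1\le l\le s$, let $\uv_l$ be the vector with entries $(x_i-x_{l+1})_+$. Direct substitution gives
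\begin{equation}
\label{eq:dual}
T_k\cdot\uv_l=0\quad(k\ne l),\qquad T_l\cdot\uv_l>0.
\end{equation}
Thus, the $T_k$ form a basis of vector fields, and every differentiable $U$ satisfies
\[
\nabla U=\sum_l\frac{T_lU}{T_l\cdot\uv_l}\,\uv_l.
\]
By~\eqref{eq:convex}, $R_J\cdot\uv_l\ge0$ for all $J$ and $l$. It is therefore enough to prove $T_k(u\circ\Phi_h)\ge0$ for $1\le k\le s$.

\subsubsection{Signs of the Commutators}
Expand the vector field $[T_k,D]=T_kD-DT_k$ as $\sum_l\kappa_{kl}T_l$, with smooth coefficients on $\cC^\circ$. We claim that
\begin{equation}
\label{eq:kamke}
\kappa_{kl}\ge0\qquad(k\ne l).
\end{equation}
By~\eqref{eq:dual}, $\kappa_{kl}$ has the sign of $[T_k,D]\cdot\uv_l$. Fix $k\ne l$ and a point $\ux^0\in\cC^\circ$, and let $c=x^0_{l+1}$, regarded as a constant. Define
\[
q(\ux)=\frac12\sum_{i\le n}(x_i-c)^2,\qquad
n=\begin{cases}l,&l<k\ \text{ or }\ l=s,\\ l+1,&k<l<s.\end{cases}
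\]
Then $\nabla q=\uv_l$ at $\ux^0$. Moreover, $T_kq$ vanishes identically:
\begin{itemize}
\item if $l<k$, then $q$ does not involve the variables differentiated by $T_k$;
\item if $l=s$, then $q=|\ux|^2/2$ and $T_k$ is a rotation;
\item if $k<l<s$, then $k+2\le n$, and $T_k$ conserves the sum and the sum of squares of $x_k,x_{k+1},x_{k+2}$.
\end{itemize}
It follows that $[T_k,D]\cdot\uv_l=T_k(Dq)$ at $\ux^0$. Pairing the terms $(i,m)$ and $(m,i)$ of~\eqref{eq:D} for $i,m\le n$ yields
\begin{equation}
\label{eq:Dq}
Dq=an+\beta n(n-1)-ac\sum_{i\le n}\frac1{x_i}-2\beta c\sum_{i<m\le n}\frac1{x_i+x_m}
+2\beta\sum_{i\le n<m}\frac{x_i(x_i-c)}{x_i^2-x_m^2}.
\end{equation}
We now differentiate~\eqref{eq:Dq} and evaluate at $\ux^0$, dropping the superscript.

If $l=s$, then $c=0$ and $n=s$, so $Dq$ is constant and $\kappa_{ks}=0$.

If $l<k$, then for $m>n$ we have $\partial_mDq=\psi(x_m)$, where
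\[
\psi(z)=4\beta\sum_{i\le n}\frac{x_i(x_i-c)\,z}{(x_i^2-z^2)^2}.
\]
Here $x_i>c\ge x_m$. On $[0,c]$, the function $\psi$ is a power series with nonnegative coefficients and no constant term. Hence, \eqref{eq:convex} gives $T_k(Dq)\ge0$.

If $k<l<s$, we use the partial fractions
\[
\frac{z(z-c)}{z^2-y^2}=1-\frac{c-y}{2(z-y)}-\frac{c+y}{2(z+y)}.
\]
For $i\le n$, they give $\partial_iDq=\psi(x_i)$, where now
\[
\psi(z)=\frac{(a-\beta/2)\,c}{z^2}+2\beta c\sum_{m\le n}\frac1{(z+x_m)^2}
+\beta\sum_{m>n}\bigg[\frac{c-x_m}{(z-x_m)^2}+\frac{c+x_m}{(z+x_m)^2}\bigg].
\]
The term $m=i$ has been included in the first sum so that $\psi$ does not depend on $i$; the correction $-\beta c/(2z^2)$ compensates for it. We have $a\ge\beta/2$ by~\eqref{eq:A}, and $c=x_n>x_m$ for $m>n$. So, every term of $\psi$ is convex on $[c,\infty)$. The field $T_k$ involves three coordinates that lie in this interval. Hence, $T_k(Dq)\ge0$, which proves~\eqref{eq:kamke}.

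\subsubsection{Propagation Along the Flow}
The function $U(\eta,\ux)=u(\Phi_\eta\ux)$ is smooth and satisfies $\partial_\eta U=DU$. Fix $\ux\in\cC^\circ$, and set $z_k(\eta)=(T_kU)(\eta,\Phi_{h-\eta}\ux)$ for $0\le\eta\le h$. Then
\[
z_k'(\eta)=\big([T_k,D]U\big)(\eta,\Phi_{h-\eta}\ux)=\sum_l\kappa_{kl}(\Phi_{h-\eta}\ux)\,z_l(\eta),
\]
and $z_k(0)\ge0$ because $u\in\cU$. The coefficients are continuous on $[0,h]$, and~\eqref{eq:kamke} is Kamke's condition~\cite{Kamke}. Explicitly, for large $L$, the functions $e^{L\eta}z_k(\eta)$ solve a linear system whose coefficients are all nonnegative, so they stay nonnegative. Thus, $T_k(u\circ\Phi_h)(\ux)=z_k(h)\ge0$.

\section{Proof of Theorem~\ref{th:main}}
\label{app:main}

\subsection{Equivalence of (i) and (ii)}

By Lemma~\ref{lem:exponent}, (i) implies (ii) for $r>0$, and then for $r=0$ by continuity.

Conversely, assume (ii). Let $\uM_\delta$ have the singular vectors of $\uM$ and the singular values $(\sigma_i-\delta)_+$. Its profile at $r$ is $E_\us(r+\delta)$, so $\sv(\uM_\delta)\preceq\ut$. Apply Theorem~\ref{th:coupling} to $\uM_\delta$ and $\uM'$. From $E_\uxi(\xi_1')\le E_{\uxi'}(\xi_1')=0$, we get $\xi_1\le\xi_1'$ almost surely. Since $\|\uM-\uM_\delta\|_2\le\delta$, it follows that
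\[
F(\uM;r+\delta,\eps)\ge F(\uM_\delta;r,\eps)\ge F(\uM';r,\eps).
\]

\subsection{Strictness}

Let $\us\preceq\ut$ and $\us\ne\ut$. Fix $r,\eps>0$, put $\eps_0=\eps/\sqrt2$, and define
\[
u(\ux)=1-F(\diag\ux;r,\eps_0),\qquad\ux\in\R^s,
\]
where $\diag\ux$ is the $t\times s$ matrix with diagonal $\ux$. This function is the restriction of a Gaussian convolution of a bounded function, so it is real-analytic and Lipschitz. By the previous subsection, it is increasing. Take $\uxi\preceq\uxi'$ from Theorem~\ref{th:coupling} for $\uM,\uM'$ at noise level $\eps_0$. Splitting the noise $\eps\uG$ into two independent parts of level $\eps_0$ gives
\begin{equation}
\label{eq:diff}
F(\uM;r,\eps)-F(\uM';r,\eps)=\Ex\{u(\uxi')-u(\uxi)\}.
\end{equation}

First, no $R_Ju$ vanishes identically on $\R^s$. For one index, this holds because $u(\mathbf 0)<1$ and $u\to1$ at infinity. For two or three indices, vanishing would make $u$ invariant under the rotations generated by $R_J$. The nuclear norm is dual to the spectral norm, so the Laplace method gives
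\[
\eps_0^2\log\big(1-u(L\ux)\big)=-\tfrac12L^2|\ux|^2+Lr|\ux|_1+o(L),\qquad L\to\infty.
\]
The rotations would then preserve $|\ux|_1$. They do not, since they carry $(1,0)$ to $(1,1)/\sqrt2$ and $(1,0,-1)$ to $(2,-1,-1)/\sqrt3$, respectively.

By analyticity and Lemma~\ref{lem:criterion}, $R_Ju>0$ almost everywhere on $\Omega_J$. Because $\uxi$ has a density, almost surely $\uxi\in\cC^\circ$ and $R_Ju(\uxi)>0$ for all $J$. If also $\uxi\ne\uxi'$, the move of Lemma~\ref{lem:move} gives $u(\uxi)<u(\uxi(\eta))\le u(\uxi')$ for small $\eta>0$. By~\eqref{eq:diff}, it only remains to exclude that $\uxi=\uxi'$ almost surely.

The operator $\Delta+D$ maps $p$ to a multiple of $|\ux|^2$, and $|\ux|^2$ to a constant. Hence,
\[
\Ex|\uxi|^2=|\us|^2+k_0,\qquad\Ex\,p(\uxi)=p(\us)+k_1|\us|^2+k_2,
\]
with constants $k_0,k_1,k_2$ that do not depend on $\us$. The same formulas hold for $\uxi'$ and $\ut$. If $\uxi=\uxi'$ almost surely, they imply $p(\us)=p(\ut)$. Together with $E_\us\le E_\ut$ and~\eqref{eq:p}, this forces $E_\us=E_\ut$, i.e., $\us=\ut$, a contradiction.

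{\footnotesize
\begin{thebibliography}{99}
\bibitem{KA} M.~Kang and M.-S.~Alouini, ``Largest eigenvalue of complex Wishart matrices and performance analysis of MIMO MRC systems,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~21, pp.~418--426, 2003.
\bibitem{JMGC} S.~Jin, M.~R.~McKay, X.~Gao, and I.~B.~Collings, ``MIMO multichannel beamforming: SER and outage using new eigenvalue distributions of complex noncentral Wishart matrices,'' arXiv:cs/0611007.
\bibitem{VT} R.~Vidunas and A.~Takemura, ``Differential relations for the largest root distribution of complex non-central Wishart matrices,'' arXiv:1609.01799.
\bibitem{DOTS} F.~H.~Danufane, K.~Ohara, N.~Takayama, and C.~Siriteanu, ``Holonomic gradient method-based CDF evaluation for the largest eigenvalue of a complex noncentral Wishart matrix,'' arXiv:1707.02564.
\bibitem{RM} S.~N.~Roy and W.~F.~Mikhail, ``On the monotonic character of the power functions of two multivariate tests,'' \emph{Ann. Math. Statist.}, vol.~32, pp.~1145--1151, 1961.
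\bibitem{DAM} S.~Das~Gupta, T.~W.~Anderson, and G.~S.~Mudholkar, ``Monotonicity of the power functions of some tests of the multivariate linear hypothesis,'' \emph{Ann. Math. Statist.}, vol.~35, pp.~200--205, 1964.
\bibitem{EP} M.~L.~Eaton and M.~D.~Perlman, ``A monotonicity property of the power functions of some invariant tests for MANOVA,'' \emph{Ann. Statist.}, vol.~2, pp.~1022--1028, 1974.
\bibitem{HKL} D.~H\"osli, Y.-H.~Kim, and A.~Lapidoth, ``Monotonicity results for coherent MIMO Rician channels,'' arXiv:cs/0412060.
\bibitem{Mono} ``Stochastic monotonicity of noncentral Wishart eigenvalues,'' preprint, arXiv:2612.44485.
\bibitem{HKP} R.~L.~Hall, M.~Kanter, and M.~D.~Perlman, ``Inequalities for the probability content of a rotated square and related convolutions,'' \emph{Ann. Probab.}, vol.~8, pp.~802--813, 1980.
\bibitem{Pin} I.~Pinelis, ``Schur$^2$-concavity properties of Gaussian measures, with applications to hypotheses testing,'' arXiv:1006.0502.
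\bibitem{EN} R.~S.~Ellis and C.~M.~Newman, ``Necessary and sufficient conditions for the GHS inequality with applications to analysis and probability,'' \emph{Trans. Amer. Math. Soc.}, vol.~237, pp.~83--99, 1978.
\bibitem{Brady} Z.~Brady, ``Inequalities and higher order convexity,'' arXiv:1108.5249.
\bibitem{Mirsky} L.~Mirsky, ``Symmetric gauge functions and unitarily invariant norms,'' \emph{Quart. J. Math.}, vol.~11, pp.~50--59, 1960.
\bibitem{Helgason} S.~Helgason, \emph{Groups and Geometric Analysis}. Academic Press, 1984.
\bibitem{KKO} T.~Kamae, U.~Krengel, and G.~L.~O'Brien, ``Stochastic inequalities on partially ordered spaces,'' \emph{Ann. Probab.}, vol.~5, pp.~899--912, 1977.
\bibitem{Cirtoaje} V.~C\^{\i}rtoaje, ``The equal variable method,'' \emph{J. Inequal. Pure Appl. Math.}, vol.~8, no.~1, Art.~15, 2007.
\bibitem{Kamke} E.~Kamke, ``Zur Theorie der Systeme gew\"ohnlicher Differentialgleichungen. II,'' \emph{Acta Math.}, vol.~58, pp.~57--85, 1932.
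\end{thebibliography}}

\end{document}
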